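# A SHORT PROOF OF THE COŞAR–GREEN CONDITIONS FOR DYNAMIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Coşar and Green (2016), which provides support prices and a transversality condition for a catching-up optimal path of finite value in an ordered Banach space. The proof uses six of their ten assumptions: no path has value $+\infty$, the zero state can be maintained at finite value, disposal is free, states are nonnegative, the technology is convex, and the value function is differentiable along the path. It needs no separating hyperplane, and payoff sums need not converge. As a supplement, we show that differentiability can be dropped if their two interiority assumptions are kept.

**Keywords:** Dynamic Optimization, Support Prices, Transversality Condition

## 1. INTRODUCTION

We give an elementary proof of the necessary conditions for optimality in the discrete-time, infinite-horizon convex model of Coşar and Green (2016, Theorem 3), henceforth CG. Under their ten assumptions, an optimal path of finite value admits prices at which it maximizes profit in every period and satisfies the transversality condition (TVC). We reach the same conclusion from a subset of those assumptions.

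The problem has a long history. Weitzman (1973) builds support prices in Euclidean space by induction on the date. Benveniste and Scheinkman (1979) give the envelope formula for the derivative of the value function, and their 1982 paper develops duality in continuous time. Kamihigashi (2002) derives the TVC by an elementary perturbation when the return function is differentiable, and Kamihigashi (2003) treats stochastic models without differentiability. CG obtain both the prices and the TVC in a general ordered Banach space. They construct the prices with a separation theorem and three lemmas, and then assume that the value function is differentiable in order to link consecutive dates.

Our observation is that this last assumption makes the construction unnecessary. The derivative of the value function is already a continuous linear functional, and the required properties can be checked on it directly. The whole argument is in Section 4 and invokes no outside theorem. Section 3 records the easy converse. Section 6, on which the main proof does not depend, treats the case where CG's interiority assumptions hold but differentiability may fail.

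The intuition is as follows. The decision maker can always shut down, by discarding the capital stock and staying at zero forever. By convexity, the stock valued at its marginal price is worth no more than the gain from continuing rather than shutting down. Because shutting down never improves on an optimal path, the cumulative advantage of that path over the zero state converges. The gain from continuing is therefore the tail of a convergent series, and the value of the stock must vanish.

## 2. NOTATION AND DEFINITIONS

We keep CG's model and their numbering of the assumptions. Let $V$ be a Banach space with a partial order $\le$ that is preserved by translations and positive multiples. Let $P=\{\xi\in V\mid \xi\ge0\}$, and let $P^*$ be the set of continuous linear functionals that are nonnegative on $P$. The technology at date $t=0,1,\ldots$ is a set
$$\Phi_t\subseteq V\times(\mathbf R\cup\{-\infty\})\times V$$
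of *transitions* $(y,v,y')$, each listing a current state, a payoff, and a next state.

Write $F_{t,\xi}$ for the set of *feasible paths* $\langle y_\tau,v_\tau\rangle_{\tau=t}^\infty$ with $y_t=\xi$ and $(y_\tau,v_\tau,y_{\tau+1})\in\Phi_\tau$ for all $\tau\ge t$. The *value* of such a path is
$$\liminf_{T\to\infty}\sum_{\tau=t}^Tv_\tau .$$
The value function $W_t(\xi)$ is the supremum of the values of the paths in $F_{t,\xi}$. The set $G_\xi$ consists of the paths in $F_{0,\xi}$ whose value exceeds $-\infty$.

**A.1.** *If $(y,v,y')\in\Phi_t$, then $F_{t,y}\neq\emptyset$.*

**A.2.** *No feasible path, from any date, has value $+\infty$.*

Fix an initial state $\bar x$. Call a path *admissible* if it belongs to $F_{0,y_0}$ for some $y_0\le\bar x$. A path $\langle x_t,u_t\rangle_{t=0}^\infty\in F_{0,\bar x}$ is *optimal* if it catches up, in the sense of Gale (1967), with every admissible path $\langle y_t,v_t\rangle_{t=0}^\infty$:
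$$\liminf_{T\to\infty}\sum_{t=0}^T(u_t-v_t)\ge0. \tag{1}$$
In particular, no admissible path has a higher value than an optimal one.

We study two conditions on a sequence of prices $p_t\in P^*$. The first is that, for every admissible path and every $t$,
$$u_t+p_{t+1}(x_{t+1})-p_t(x_t)\ \ge\ v_t+p_{t+1}(y_{t+1})-p_t(y_t). \tag{2}$$
The second, the TVC, is that, for every admissible path whose value exceeds $-\infty$,
$$\limsup_{t\to\infty}p_t(x_t-y_t)\le0. \tag{3}$$

## 3. SUFFICIENT CONDITIONS FOR OPTIMALITY

The next three assumptions make it possible to shut down.¹

**A.3.** *There are payoffs $z_0,z_1,\ldots$ with $\langle(\bar x,z_0),(0,z_1),(0,z_2),\ldots\rangle\in G_{\bar x}$.*

**A.4.** *A transition stays in $\Phi_t$ when its current state is raised, its payoff is lowered, or its next state is lowered.*

**A.5.** *All states belong to $P$.*

We call the path in (A.3) the *zero path*. Sufficiency follows from the usual telescoping argument.²

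**PROPOSITION 1.** *Assume (A.3) and (A.5). If $\langle x_t,u_t\rangle_{t=0}^\infty\in G_{\bar x}$ satisfies (2) and (3) for some prices $p_t\in P^*$, then it is optimal.*

**Proof.** Applied to the zero path, (3) gives $\limsup_t p_t(x_t)\le0$. For any admissible path, summing (2) gives
$$\sum_{t=0}^T(u_t-v_t)\ \ge\ p_0(\bar x-y_0)+p_{T+1}(y_{T+1})-p_{T+1}(x_{T+1})\ \ge\ -p_{T+1}(x_{T+1}),$$
and (1) follows. ■

## 4. NECESSARY CONDITIONS FOR OPTIMALITY

From now on, $\langle x_t,u_t\rangle_{t=0}^\infty\in G_{\bar x}$ is an optimal path. Denote its continuation values, and those of the zero path, by
$$\omega_t=\liminf_{T\to\infty}\sum_{\tau=t}^Tu_\tau,\qquad \zeta_t=\liminf_{T\to\infty}\sum_{\tau=t}^Tz_\tau .$$
Under (A.2) and (A.3), $\omega_0$ and $\zeta_0$ are finite, and hence so are all $u_t,z_t,\omega_t,\zeta_t$. No path in $F_{t,x_t}$ has value above $\omega_t$, because switching to it at date $t$ would give an admissible path with value above $\omega_0$. Thus
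$$W_t(x_t)=\omega_t=u_t+W_{t+1}(x_{t+1}). \tag{4}$$

Our only lemma says that the gain from continuing rather than shutting down vanishes.

**LEMMA 1.** *Under (A.2)–(A.5), $\omega_t-\zeta_t\to0$.*

**Proof.** Let $D_T=\sum_{\tau=1}^T(u_\tau-z_\tau)$, and fix $t\ge1$. By (A.4) and (A.5), $(x_{t-1},u_{t-1},0)\in\Phi_{t-1}$. It is therefore feasible to collect $u_0,\ldots,u_{t-1}$ and follow the zero path from date $t$ on. For this competitor, (1) reads
$$D_{t-1}\le\liminf_{T\to\infty}D_T .$$
Because $t$ is arbitrary, $D_T$ tends to a limit $D\in[0,+\infty]$. Taking lower limits in $\sum_{\tau=t}^Tu_\tau=\sum_{\tau=t}^Tz_\tau+D_T-D_{t-1}$ gives
$$\omega_t=\zeta_t+D-D_{t-1}.$$
So $D$ is finite, and $\omega_t-\zeta_t=D-D_{t-1}\to0$. ■

CG's remaining assumptions are the following, each imposed at every date $t$.

**A.6.** *$\Phi_t$ is convex.*

**A.7.** *For each $\xi\in V$ there is $\alpha>0$ such that $F_{t,x_t+\alpha\xi}$ contains a path of finite value.*

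**A.8.** *Some feasible path from date $t$, starting at some state, has value above $\omega_t$.*

**A.9.** *$P$ has an interior point.*

**A.10.** *$W_t$ is differentiable at $x_t$: there is a continuous linear functional $p_t$ such that, whenever $F_{t,y}\ne\emptyset$,*³
$$\lim_{\delta\to0^+}\frac{W_t\big(x_t+\delta(y-x_t)\big)-W_t(x_t)}{\delta}=p_t(y-x_t).$$

CG's Theorem 3 asserts that (A.1)–(A.10) imply the existence of prices $p_t\in P^*$ satisfying (2) and (3). It is contained in the following statement.

**THEOREM 1.** *Let $\langle x_t,u_t\rangle_{t=0}^\infty\in G_{\bar x}$ be optimal, and assume (A.2)–(A.6) and (A.10). Then the derivatives $p_t$ belong to $P^*$, conditions (2) and (3) hold for every admissible path, and $p_t(x_t)\to0$. If (A.8) also holds, then $p_t\ne0$ for all $t$.*

**Proof.** *Step 1: mixing transitions.* Take $(y,v,y')\in\Phi_t$ with $v$ finite and $F_{t+1,y'}\neq\emptyset$, so that $F_{t,y}\neq\emptyset$ too. For $0<\delta<1$, the mixture $(1-\delta)(x_t,u_t,x_{t+1})+\delta(y,v,y')$ is in $\Phi_t$ by (A.6). It can be followed by any feasible path from its next state, so
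$$W_t\big(x_t+\delta(y-x_t)\big)\ \ge\ u_t+\delta(v-u_t)+W_{t+1}\big(x_{t+1}+\delta(y'-x_{t+1})\big).$$
Subtract (4), divide by $\delta$, and let $\delta\to0^+$:
$$p_t(y-x_t)\ \ge\ v-u_t+p_{t+1}(y'-x_{t+1}). \tag{5}$$
This proves (2), which is trivial when $v_t=-\infty$. For $\xi\in P$, (A.4) allows the choice $(y,v,y')=(x_t+\xi,u_t,x_{t+1})$, and (5) becomes $p_t(\xi)\ge0$. Hence $p_t\in P^*$.

*Step 2: mixing paths.* Take a path in $F_{t,y}$ with finite value $\sigma$. Mix it with the optimal continuation, with weights $\delta$ and $1-\delta$. The mixture is feasible by (A.6), and lower limits are superadditive, so
$$W_t\big(x_t+\delta(y-x_t)\big)\ \ge\ \omega_t+\delta(\sigma-\omega_t).$$
Again subtract (4), divide by $\delta$, and let $\delta\to0^+$:
$$p_t(y-x_t)\ \ge\ \sigma-\omega_t. \tag{6}$$

*Step 3: the TVC.* For $t\ge1$, apply (6) to the tail of the zero path, for which $y=0$ and $\sigma=\zeta_t$. By (A.5) and Lemma 1,
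$$0\ \le\ p_t(x_t)\ \le\ \omega_t-\zeta_t\ \longrightarrow\ 0 .$$
Every admissible path has $p_t(y_t)\ge0$, so (3) follows. Finally, (A.8) supplies a path with $\sigma>\omega_t$, and then (6) forces $p_t\ne0$. ■

Under the hypotheses of Theorem 1, Proposition 1 also applies, so (2) and (3) characterize the optimal paths in $G_{\bar x}$ along which (A.10) holds.

## 5. DISCUSSION

The only earlier proof we know of the theorem in this generality is CG's. It introduces two subsets of $V\times\mathbf R$ at each date, checks that they are convex with disjoint interiors, and separates them. It then shows that the hyperplane is not vertical and that its slope is positive, and derives (2) by contradiction. The proof above needs none of these steps. The support property in CG's Lemma 3 reappears as (6), and assumptions (A.1), (A.7), and (A.9) are never used.

Lemma 1 also fills a gap. CG's final step treats the payoff sums as convergent, whereas their hypotheses give only finite lower limits.⁴ The lemma uses instead the series $\sum(u_t-z_t)$, whose convergence follows from optimality.

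The ingredients are classical. Bounding the value of the stock by comparison with the zero state is the device of Weitzman (1973), whose proof is set in Euclidean space and requires a separation at every date. Step 1 is an envelope argument in the manner of Benveniste and Scheinkman (1979, 1982). Mixing the optimal path with the zero path is the scaling perturbation used by Kamihigashi (2002). His proof is also short, but it concerns interior paths and differentiable return functions in finite dimensions, so it does not cover the present theorem. Kamihigashi (2003) allows far more general models, but expresses the TVC through directional derivatives and does not construct linear prices satisfying (2). Our contribution is to show that these elementary ideas, together with Lemma 1, prove all of CG's theorem.

## 6. SUPPORT PRICES WITHOUT DIFFERENTIABILITY

We close by showing that the interiority assumptions left unused in Section 4 can replace (A.10). Following the perturbation approach to duality in Rockafellar (1974), we price gifts of the state at finitely many dates. All prices then come from one application of the Hahn–Banach theorem, in this form: *every real-valued, subadditive, positively homogeneous function on a real vector space dominates a linear functional* (Rudin 1991, Theorem 3.2).

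**THEOREM 2.** *Let $\langle x_t,u_t\rangle_{t=0}^\infty\in G_{\bar x}$ be optimal, and assume (A.2)–(A.7) and (A.9). Then there are prices $p_t\in P^*$ such that (2) and (3) hold for every admissible path and $p_t(x_t)\to0$. If (A.8) also holds, then $p_t\neq0$ for all $t$.*

**Proof.** Let $E$ be the space of sequences $h=(h_0,h_1,\ldots)$ in $V$ with finitely many nonzero terms. Write $[\xi]_t$ for the sequence equal to $\xi$ at date $t$ and zero elsewhere. Let $C$ be the set of $(h,r)\in E\times\mathbf R$ for which some sequence $\langle y_t,v_t\rangle_{t=0}^\infty$ satisfies
$$y_0=\bar x,\qquad (y_t+h_t,v_t,y_{t+1})\in\Phi_t\ \text{ for all }t,\qquad \liminf_{T\to\infty}\sum_{t=0}^Tv_t\ge\omega_0+r .$$
By (A.6) and superadditivity of lower limits, $C$ is convex. Hence $K=\bigcup_{\lambda>0}\lambda C$ is closed under sums and positive multiples. By optimality, $(0,r)\in K$ implies $r\le0$.

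Gifts at dates $t$ and $t+1$ allow one to leave the optimal path, use any $(y,v,y')\in\Phi_t$ with $v$ finite, and return. A single gift allows one to switch permanently to any path in $F_{t,y}$ of finite value $\sigma$. Therefore
$$\big([y-x_t]_t-[y'-x_{t+1}]_{t+1},\ v-u_t\big)\in K,\qquad \big([y-x_t]_t,\ \sigma-\omega_t\big)\in K. \tag{7}$$

By (A.7) and the second inclusion, each $[\xi]_t$ is the first component of an element of $K$. Taking sums, so is each $h\in E$. Thus
$$g(h)=\sup\{r\mid(h,r)\in K\}>-\infty .$$
Given $h$, choose $(-h,r')\in K$. Every $(h,r)\in K$ has $r+r'\le0$, so $g(h)$ is finite. Because $K$ is a convex cone, $-g$ is subadditive and positively homogeneous. The Hahn–Banach theorem, after a change of sign, gives a linear functional $q\ge g$ on $E$.

Set $p_t(\xi)=q([\xi]_t)$. Since $q(h)\ge r$ on $K$, the inclusions (7) yield (5) and (6). As in Step 1, (5) implies (2) and shows that $p_t$ is nonnegative on $P$. By (A.9), there are $e\in P$ and $\varepsilon>0$ with $e\pm\xi\in P$ whenever $\|\xi\|\le\varepsilon$. For such $\xi$ we have $|p_t(\xi)|\le p_t(e)$, so $p_t$ is continuous and belongs to $P^*$. Step 3 now applies unchanged. ■

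## NOTES

1. We apply (A.4) only to states in $P$, so it does not matter whether it is read as extending beyond the states that (A.5) allows.

2. CG state sufficiency (their Theorem 1) without (A.3) and (A.5), but some additional hypothesis is needed. Let $V=\mathbf R$, $\bar x=1$, $(y_0,y_1,\ldots)=(1,0,2,0,4,0,6,\ldots)$, and $\Phi_t=\{(1,0,1),\,(y_t,\,y_t-y_{t+1},\,y_{t+1})\}$. There are two admissible paths. The constant one has zero payoffs. The other has partial sums $1-y_{T+1}$, and hence value $-\infty$. With $p_t(\xi)=\xi$, the constant path satisfies (2) and (3). It is not optimal, because $1-y_{T+1}=1$ infinitely often.

3. CG's version of (A.10) requires this limit and also identifies the derivative with the functional they obtain by separation. We assume only that the derivative exists. Its positivity and its support property are proved in Steps 1 and 2.

4. Let $V=\mathbf R$, $\bar x=1$, and $\Phi_t=\{(y,v,y')\mid 0\le y'\le y,\ v\le2^{-t}y+(-1)^t\}$. The path $x_t=1$, $u_t=2^{-t}+(-1)^t$ is optimal. With $z_t=(-1)^t$, we have $W_t(y)=2^{1-t}y+\zeta_t$ for $y\geq0$. All ten assumptions hold, with (A.4) applied to states in $P$, yet $\sum u_t$ does not converge.
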